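# A Short Proof of the Finite Dominating Set Theorem for a Dynamic Location Problem in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unconstrained dynamic median problem asks for a position of one facility in the plane at each of finitely many time-steps, so that the sum of service and relocation costs is minimal. For block norms, Maier and Hamacher showed that some optimal trajectory can be assembled from intersections of construction lines. A short proof of their full theorem is given. An optimal trajectory is taken at a vertex of a polyhedron, and a count of $2u-1$ equations in $2u$ unknowns shows that its locations can be constructed one after another. The same count applies to polyhedral gauges and polyhedral feasible regions if the interacting facilities form a forest.

**Keywords:** dynamic location, block norm, finite dominating set, construction lines

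## 1 Introduction

A facility serving demand that changes over time has to balance closeness to its customers against the cost of moving. Maier and Hamacher [MH15], motivated by the deployment of staff at public events, studied this problem in the plane. Their main result [MH15, Theorem 5.4] describes an optimal trajectory under a block norm and yields a Finite Dominating Set (FDS), that is, a finite set of candidates containing an optimal solution.

Their proof starts from a primal-dual optimal pair and assumes at first that consecutive locations differ. It slides locations along rays and cell boundaries, with three cases according to how the motion stops. A second sliding procedure then aligns neighbouring locations, and a reduction step handles coincidences. The proof below replaces these steps by the existence of an optimal vertex in linear programming and one dimension count. It uses no result of [MH15].

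Section 2 reviews related work and Section 3 fixes the notation. Section 4 contains the proof, followed by a bound on the size of the FDS and the extension to forests. Section 5 concludes.

## 2 Literature Summary

Ward and Wendell [WW85] formulated location problems with block norms as linear programs, and this is the idea behind our Lemma 4.1. For a single static facility, the role of the cells and intersection points of construction lines goes back to Thisse, Ward and Wendell [TWW84] and Durier and Michelot [DM85]. Hansen, Perreur and Thisse [HPT80] proved an intersection point property for several facilities under the rectilinear norm. The optimality conditions recalled in Section 3 are due to Lefebvre, Michelot and Plastria [LMP90].

Repeated intersection of construction lines also occurs for Steiner trees with fixed orientations. Lee and Shen [LS96] and Li, Leung and Wong [LLW01] showed that the Steiner points can be chosen in a multi-level version of the Hanan grid.

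Apart from [MH15], the closest work is by Maier, Ullmert and Hamacher [MUH18]. They obtain an FDS for polyhedral gauges and polyhedral feasible regions when the interacting facilities form a tree, so the existence of an FDS in that setting is their result. Only the abstracts of [LS96], [LLW01] and [MUH18] were consulted, and the detailed comparison of proofs made here is with [MH15].

Counting tight constraints at a vertex is a standard device of linear programming. Our contribution is to apply it to the locations that have not yet been constructed (Lemma 4.2) and to read the whole theorem off the resulting order.

## 3 Problem Formulation

Let $T,M\ge 1$, $\mathcal T=\{1,\dots,T\}$ and $\mathcal M=\{1,\dots,M\}$. At time $t$ there are demand points $\mathcal D_t=\{d_{tm}:m\in\mathcal M\}\subset\mathbb R^2$ with weights $w_{tm}\ge0$. Moving between times $t$ and $t+1$ costs $v_t>0$ per unit distance. Distances are measured by a *block norm* $\gamma$, whose unit ball $B$ is a convex polygon with vertices $\pm b_1,\dots,\pm b_R$, $R\ge2$. The problem is to find a *trajectory* $X=(x_t)_{t\in\mathcal T}\in\mathbb R^{2T}$ minimizing

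$$F(X)=\sum_{t=1}^{T-1}v_t\,\gamma(x_{t+1}-x_t)+\sum_{t=1}^{T}\sum_{m=1}^{M}w_{tm}\,\gamma(x_t-d_{tm}).\tag{1}$$

### Construction Lines and Stops

The lines $\mathbb Rb_r$ cut the plane into $2R$ closed *sectors*. Each sector has angle less than $\pi$, and $\gamma$ is linear on it.

The *construction lines* of a finite set $S\subset\mathbb R^2$ are the lines $d+\mathbb Rb_r$ with $d\in S$ and $1\le r\le R$. Their union is $\mathcal{CL}(S)$. The set $\mathcal I(S)$ of *intersection points* consists of the points lying on two different construction lines of $S$.

Given a trajectory, divide $\mathcal T$ into the maximal intervals $\Pi_1,\dots,\Pi_k$ on which $x_t$ is constant, numbered chronologically. We call them *stops*. Stop $i$ has a location $y_i$ and the demand set $\mathcal E_i=\bigcup_{t\in\Pi_i}\mathcal D_t$. Its *neighbours* are the stops $i-1$ and $i+1$, where these exist. By maximality,

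$$y_i\ne y_{i+1}\qquad(1\le i<k).\tag{2}$$

Stop $i$ is *anchored* if $y_i\in\mathcal I(\mathcal E_i)$.

### Optimality Conditions

Dual vectors appear in the statement of the theorem in [MH15], so we recall them, although our argument does not depend on them. Let $K(p)$ be the normal cone of the polar polygon $B^\circ$ at $p\in B^\circ$. Then $\partial\gamma(z)=\{p\in B^\circ:z\in K(p)\}$. By the sum and chain rules for subdifferentials [Roc70, §23], the condition $0\in\partial F(X)$ gives every optimal $X$ a family $P$ of vectors $p_{tm},\tilde p_t\in B^\circ$ with

$$x_t\in d_{tm}+K(p_{tm}),\qquad x_t\in x_{t+1}+K(\tilde p_t),\qquad \sum_{m}w_{tm}p_{tm}+v_t\tilde p_t-v_{t-1}\tilde p_{t-1}=0,\tag{3}$$

where everything involving $\tilde p_0$ or $\tilde p_T$ is omitted. These are the conditions of [LMP90]. The *cell* of stop $i$ is

$$C_i=\bigcap_{t\in\Pi_i}\bigcap_{m\in\mathcal M}\bigl(d_{tm}+K(p_{tm})\bigr).$$

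Each cone $K(p)$ is $\{0\}$, a ray or a sector, so its interior meets no line $\mathbb Rb_r$. Hence

$$\operatorname{int}(C_i)\cap\mathcal{CL}(\mathcal E_i)=\emptyset.\tag{4}$$

## 4 Block Norms: Finite Dominating Set Result

### 4.1 Rigid Trajectories

An *alignment* is a condition of the form

$$x_t-d_{tm}\in\mathbb Rb_r\qquad\text{or}\qquad x_{t+1}-x_t\in\mathbb Rb_r .$$

Each alignment is a single linear equation in $X$. We call $X$ *rigid* if no other trajectory satisfies all the alignments that $X$ satisfies.

We use one fact from linear programming [BT97, Theorems 2.3, 2.6 and 2.8]. If an affine function is bounded below on a nonempty polyhedron containing no line, then it attains its minimum at a vertex. A vertex is the unique solution of the equations given by the defining inequalities that are tight at it.

**Lemma 4.1.** *Problem (1) has a rigid optimal solution.*

*Proof.* Prescribe a sector for each of the vectors $x_t-d_{tm}$ and $x_{t+1}-x_t$. This defines a polyhedron $Q\subset\mathbb R^{2T}$ by inequalities whose equality cases are alignments. It contains no line, since each $x_t$ is confined to a translate of a sector. On $Q$ the function $F$ is affine and nonnegative. So if $Q$ is nonempty, $F$ attains its minimum over $Q$ at a vertex, and a vertex is rigid. These finitely many polyhedra cover $\mathbb R^{2T}$, so the best of their minimizing vertices is optimal. $\square$

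**Lemma 4.2.** *The stops of a rigid trajectory can be listed in such an order that $y_i\in\mathcal I(S_i)$ for every $i$, where*

$$S_i=\mathcal E_i\cup\{y_j: j\text{ is a neighbour of }i\text{ listed before }i\}.$$

*Proof.* List stops one at a time for as long as the requirement can be met. Suppose that a set $U$ of $u\ge1$ stops remains. Shift each stop $i\in U$ as a whole by a vector $h_i\in\mathbb R^2$, keep the listed stops fixed, and impose the following conditions.

(a) Let $i\in U$. Since $i$ cannot be listed next, at most one construction line of $\mathcal E_i$ and the listed neighbours of $i$ passes through $y_i$. If there is one, require $h_i$ to be parallel to it.

(b) Let $i,i+1\in U$. By (2), $y_{i+1}-y_i$ lies on at most one line $\mathbb Rb_r$. If there is one, require $h_{i+1}-h_i\in\mathbb Rb_r$.

These are at most $u+(u-1)$ homogeneous linear equations in $2u$ unknowns, so they have a nonzero solution.

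The resulting shift preserves every alignment. Those between a stop in $U$ and one of its demand points or listed neighbours are preserved by (a). Those between two stops in $U$ are preserved by (b). In all others, the difference vector does not change. This contradicts rigidity. $\square$

### 4.2 General Result

**Theorem 4.3** (Maier and Hamacher [MH15, Theorem 5.4]). *Problem (1) has an optimal solution $X$, with dual vectors $P$ satisfying (3), whose stops have the following properties.*

*(i) At least one stop is anchored.*

*(ii) If $y_i\in\mathcal{CL}(\mathcal E_i)\setminus\mathcal I(\mathcal E_i)$, then there is an anchored stop $n\neq i$ such that*

$$y_l\in\begin{cases}\mathcal I(\mathcal E_l\cup\{y_{l+1}\})\quad\text{for } i\le l<n, &\text{if } i<n,\\[2pt] \mathcal I(\mathcal E_l\cup\{y_{l-1}\})\quad\text{for } n<l\le i, &\text{if } i>n.\end{cases}$$

*(iii) If $y_i\notin\mathcal{CL}(\mathcal E_i)$, and in particular if $y_i\in\operatorname{int}(C_i)$, then there are anchored stops $n'<i<n$ such that*

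$$\begin{aligned}
y_l&\in\mathcal I(\mathcal E_l\cup\{y_{l-1}\})&&\text{for } n'<l<i,\\
y_l&\in\mathcal I(\mathcal E_l\cup\{y_{l+1}\})&&\text{for } i<l<n,\\
y_i&\in\mathcal I(\{y_{i-1},y_{i+1}\}).
\end{aligned}$$

*Proof.* Take $X$ from Lemma 4.1 and any $P$ satisfying (3). List the stops as in Lemma 4.2, and write $j\prec i$ if $j$ is listed before $i$.

Suppose that $i\succ i+1$, and extend this to a maximal descending run

$$i\succ i+1\succ\dots\succ n .$$

No neighbour of $n$ is listed before $n$, so $S_n=\mathcal E_n$ and $n$ is anchored. For $i<l<n$ we have $S_l=\mathcal E_l\cup\{y_{l+1}\}$, and thus $y_l\in\mathcal I(\mathcal E_l\cup\{y_{l+1}\})$. The mirror image holds if $i\succ i-1$. So every neighbour listed before $i$ starts a chain of the required form on its side of $i$.

(i) The stop listed first has $S_i=\mathcal E_i$ and is therefore anchored.

(ii) Exactly one construction line of $\mathcal E_i$ passes through $y_i$. Since $y_i\in\mathcal I(S_i)$, a second line comes from a neighbour $j\prec i$. Thus $y_i\in\mathcal I(\mathcal E_i\cup\{y_j\})$, and the run through $j$ gives the rest.

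(iii) By (4), $y_i\in\operatorname{int}(C_i)$ implies $y_i\notin\mathcal{CL}(\mathcal E_i)$. Under the latter condition, two different construction lines through $y_i$ come from neighbours listed before $i$. One neighbour $j$ cannot supply both, because its lines meet only in $y_j\ne y_i$. Hence both neighbours exist, both are listed before $i$, and $y_i\in\mathcal I(\{y_{i-1},y_{i+1}\})$. The runs on the two sides give the rest. $\square$

This completes the proof of the main theorem. The next two subsections are further consequences of the lemmas.

### 4.3 Size of the Finite Dominating Set

A *plan* divides $\mathcal T$ into intervals and names two non-parallel lines for each interval. A line is named by a direction $b_r$ and a base, which is either a demand point of the interval or a neighbouring interval. No two intervals may use each other as a base. The references are then acyclic, so a plan determines one trajectory by successive intersection of lines.

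**Corollary 4.4.** *The trajectories determined by plans form an FDS for (1). It has at most $q(q+4)^{T-1}$ elements, where $q=\frac12(M+2)^2R^2$.*

*Proof.* By Lemmas 4.1 and 4.2, some plan determines an optimal trajectory. For an interval of length $s$, the number of pairs of named lines is at most

$$\binom{(sM+2)R}{2}\le s^2q\le4^{s-1}q .$$

There are $\binom{T-1}{k-1}$ divisions into $k$ intervals. The number of plans is therefore at most

$$\sum_{k=1}^T\binom{T-1}{k-1}4^{T-k}q^k=q(q+4)^{T-1}.\qquad\square$$

For $T=2$ this gives $\mathcal O(M^4R^4)$ candidates, as in [MH15].

### 4.4 Forests, Gauges and Feasible Regions

We generalize (1) in three ways.

- The elements of $\mathcal T$ are the nodes of a forest, with one weighted distance term for each edge.
- Each term may have its own polyhedral gauge, whose unit ball is a convex polygon with $0$ in its interior.
- Each $x_t$ is restricted to a nonempty finite union $Z_t$ of closed convex polyhedra.

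Choose pairwise non-parallel $b_1,\dots,b_R$ such that the lines $\mathbb Rb_r$ contain the vertices of all unit balls. Describe the polyhedra of $Z_t$ by finitely many half-planes, and call the lines bounding these the *boundary lines* of $t$. The stops are now the components left after deleting all edges whose ends have different locations. Two stops are neighbours if an edge joins them.

**Proposition 4.5.** *This problem has an optimal solution whose stops can be listed so that each $y_i$ lies on two different lines, each of which is a construction line of $S_i$ or a boundary line of some $t\in\Pi_i$. The solutions of this form constitute an FDS.*

*Proof.* Every gauge is linear on each sector cut out by the lines $\mathbb Rb_r$. Alignments between facilities are now taken along the edges of the forest. We also count "$x_t$ lies on a given boundary line of $t$" as an alignment. In the proof of Lemma 4.1, prescribe in addition one polyhedron of each $Z_t$. This gives a rigid optimal solution.

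In the proof of Lemma 4.2, include the boundary lines in (a), and apply (b) to each pair of neighbours in $U$. Neighbouring stops have different locations, and contracting the stops leaves a forest. So (b) again gives at most $u-1$ equations, and the contradiction is the same. Since rigidity concerns only equations, the shifted solution need not be feasible.

Finally, there are only finitely many choices of stops, orders and named lines, and each determines at most one solution. $\square$

## 5 Conclusion and Future Research

The structure theorem of Maier and Hamacher holds because $u$ stops in the plane have $2u$ degrees of freedom, while at most $u-1$ links join them. In a rigid trajectory, one of them must therefore be fixed by two lines that are already known. Coincident locations and zero weights need no separate treatment.

The bound in Corollary 4.4 is still exponential in $T$, and we have not tried to prune the candidates. The argument also needs the absence of cycles. For a closed tour, $u$ stops may be joined by $u$ links, and the count gives no contradiction. A description of the rigid solutions for interaction graphs with few cycles would be a natural next step.
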